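# Graphical model estimation for high dimensional tensor data with finitely many moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor data are often heavy tailed and observed only once. We consider a $K$-way model in which an array of independent variables with $q$ finite moments is multiplied along each way by an unknown matrix. The sparse precision matrix of each way is estimated by a convex $\ell_1$ penalized likelihood. Under normality, He, Yin, Li and Wang (2014) obtained the squared Frobenius rate $m_k(m_k+s_k)\log m_k/(Nm)$. We show that six moments suffice for this rate, for all dimensions and all sample sizes $N\ge1$. Four moments suffice for every way with $m_k^2\le Nm$, and there we sharpen the logarithmic factor to its minimax order. Neither number of moments can be lowered, whatever the estimator. For a single $p\times n$ matrix with bounded average degree and $p\le n^{(3q-2)/(q+2)}$, the minimax risk is of order $p\log p/n+pn^{1-q/2}+p(np)^{2/q}/n^2$ for every $q>2$.

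*AMS subject classifications:* 62H12, 62C20

*Keywords:* Graphical model; Heavy tails; $\ell_1$ penalized likelihood; Minimax rate; Separable covariance

## 1. Introduction

Measurements indexed by several ways, such as genes by times by conditions, form a tensor. Their covariance is commonly modeled as a Kronecker product with one factor for each way, and the zeros in the inverse of a factor define a graph for that way. Such a model can be fitted from a single tensor, because the other ways supply replication. The theory behind this fact rests largely on normality.

Suppose that $N$ tensors of size $m_1\times\cdots\times m_K$ are observed. Let $m=\prod_k m_k$, and let the $k$-th precision matrix have $s_k$ non-zero off-diagonal entries. For tensor normal data with bounded eigenvalues, Theorem 3 of He et al. [9] gives a local minimizer of the $\ell_1$ penalized negative log-likelihood with

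$$\|\widehat\Omega_k-\Omega_k^0\|_F^2=O_p\Big(\frac{m_k(m_k+s_k)\log m_k}{Nm}\Big).\tag{1}$$

They left non-normal data as an open direction. Lyu et al. [13] showed that an alternating algorithm attains (1). Zhou [22] and Min et al. [15] estimate the ways separately. The unpenalized maximum likelihood estimator is analyzed in [6,8]. The model in all these papers is normal.

Beyond normality, Leng and Pan [10] estimate sparse correlation factors. Liu et al. [11] treat elliptical tensors with $s_k=O(m_k)$ and obtain (1) plus an approximation error. In their model the heavy tail comes from one radial variable per observation, and normalization removes it. For independent vectors with polynomial tails, the bounds of [17] for the graphical Lasso lose a power of the dimension. Robust pilot estimators repair this under four moments [1], but they need many independent observations.

In this paper every latent entry may be heavy tailed, and $N$ may equal one. A large entry is then spread over the tensor by unknown matrices, so it need not be visible in any cell. We determine how many moments the rate (1) requires.

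- Four moments suffice when $m_k^2\le Nm$. This covers every way except possibly the longest, and every way for which the bound (1) tends to zero. The factor $(m_k+s_k)\log m_k$ improves to its minimax order.
- Six moments suffice with no relation between the dimensions and the sample size.
- Both numbers are sharp. In particular, with fewer than six moments there are matrix formats for which every estimator misses (1) by a power of the dimension.

Section 2 fixes notation. Section 3 describes the model and the estimator, and Section 4 its computation. Section 5 states the upper and lower bounds, and Section 6 discusses their scope. Proofs are in the Appendix.

## 2. Tensor operations and notation

For a tensor $Z$ of size $r_1\times\cdots\times r_K$, let $Z_{(k)}$ be its $k$-mode unfolding. Given matrices $A_l$ of size $m_l\times r_l$, the Tucker product $Y=Z\times\{A_1,\dots,A_K\}$ is determined by

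$$Y_{(k)}=A_kZ_{(k)}(A_K\otimes\cdots\otimes A_{k+1}\otimes A_{k-1}\otimes\cdots\otimes A_1)^T.\tag{2}$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Further, $\langle A,B\rangle=\mathrm{tr}(A^TB)$, $|A|_1=\sum_{i\ne j}|A_{ij}|$ and $x_+=\max(x,0)$. For a real number $x$, let

$$\bar x=\min\{2^j:\ j=0,1,2,\dots,\ 2^j\ge|x|\},$$

so that $|x|\le\bar x\le1+2|x|$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on the numbers $q,\kappa,\tau$ introduced below.

## 3. A linear tensor model and penalized likelihood estimation

We observe

$$Y_h=Z_h\times\{A_1,\dots,A_K\},\qquad h=1,\dots,N,\tag{3}$$

where the non-zero matrices $A_l$ and the latent dimensions $r_l$ are unknown. Put $\Sigma_l=A_lA_l^T$. This is the tensor form of the linear model of Bai and Saranadasa [2]; see [21] for square $A_l$. To estimate way $k$ we assume the following.

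**(C1)** The entries $z$ of $Z_1,\dots,Z_N$ are independent, with mean zero, variance one and $\mathrm E|z|^q\le\kappa^q$, where $q>2$. Their distributions may differ.

**(C2)** $\Sigma_k$ has condition number at most $\tau$, and $\Sigma_k^{-1}$ has at most $s_k$ non-zero off-diagonal entries, where $1\le s_k\le m_k(m_k-1)$.

**(C3)** The effective sample size $\nu_k$ is a number with $1\le\nu_k\le N\prod_{l\ne k}\mathrm{tr}(\Sigma_l)/\|\Sigma_l\|$.

The covariance of $\mathrm{vec}(Y_h)$ is $\Sigma_K\otimes\cdots\otimes\Sigma_1$, and normal $Z_h$ gives the tensor normal distribution. In general, the zeros of $\Sigma_k^{-1}$ are vanishing partial correlations. The other ways need not be sparse or nonsingular. Write

$$n_k=\frac{Nm}{m_k},\qquad L_k=\log\frac{em_k^2}{m_k+s_k}\in[1,\log(em_k)].$$

If all $\Sigma_l$ have condition number at most $\tau$, as in [9], then $\nu_k=\max(1,\tau^{1-K}n_k)$ satisfies (C3).

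The factors are identified only up to scale. Instead of fixing one entry as in [9], we fix the trace and define

$$\Sigma_k^0=m_k\Sigma_k/\mathrm{tr}(\Sigma_k),\qquad\Omega_k^0=(\Sigma_k^0)^{-1}.$$

The eigenvalues of both matrices lie in $[1/\tau,\tau]$.

**Lemma 1.** *Let $Z=[Z_{1(k)},\dots,Z_{N(k)}]$. Then $\sum_hY_{h(k)}Y_{h(k)}^T$ is a positive multiple of*

$$S^*=\nu_k^{-1}AZBZ^TA^T,$$

*where $A$ and $B$ are deterministic, $AA^T=\Sigma_k^0$, $0\preceq B\preceq I$ and $\mathrm{tr}(B)=\nu_k$. Moreover, $\|B\|_F^2\le\nu_k$ and $\mathrm ES^*=\Sigma_k^0$.*

This follows from (2) on taking $A$ proportional to $A_k$ and $B$ proportional to $I_N\otimes\bigotimes_{l\ne k}A_l^TA_l$. Condition (C3) gives $\|B\|\le1$.

Let $S_k$ be $\sum_hY_{h(k)}Y_{h(k)}^T$ rescaled to have trace $m_k$, with $S_k=I$ if all data vanish. Our estimator is

$$\widehat\Omega_k=\mathop{\rm argmin}_{0\prec\Omega\preceq\tau I}\big\{\mathrm{tr}(S_k\Omega)-\log|\Omega|+\lambda_k|\Omega|_1\big\}.\tag{4}$$

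Separate graphical Lasso estimators appear in [9,15,22], and spectral side constraints in [12]. The data are not truncated; truncation enters only the proofs.

## 4. Optimization

The objective in (4) is strictly convex and diverges at the singular boundary of a bounded feasible set. Its minimizer therefore exists and is unique. It can be computed by the alternating direction method of [3, Section 6.5], with the eigenvalues capped at $\tau$.

**Algorithm 1.** Start from $\Theta=I$ and $\Lambda=0$, and repeat until convergence:

1. Diagonalize $\Theta-\Lambda-S_k$. Obtain $\Omega$ by replacing each eigenvalue $x$ with $\min\{\tau,(x+\sqrt{x^2+4})/2\}$.
2. Obtain $\Theta$ by soft-thresholding the off-diagonal entries of $\Omega+\Lambda$ at $\lambda_k$.
3. Replace $\Lambda$ with $\Lambda+\Omega-\Theta$.

## 5. Theoretical results

All bounds below hold in finite samples. Theorems 1 and 2 are upper bounds for (4), and Theorem 3 is a lower bound for all estimators.

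The upper bounds rest on a tail inequality for bilinear forms. Part (ii) is of Fuk–Nagaev type [16], and related inequalities for $U$-statistics are in [7]. In part (i) we truncate products of variables along dyadic levels, which preserves a bound on the spectral norm.

**Lemma 2.** *Let $x_u,y_v$ be independent symmetric variables with the moments in (C1). Let $\|M\|\le1$ and $\|M\|_F^2\le\nu$. For $b>0$ put*

$$Q=\sum_{u,v}M_{uv}x_uy_v,\qquad Q_b=\sum_{u,v}M_{uv}x_uy_v\,1\{\bar x_u\bar y_v\le b\}.$$

*Then $\mathrm EQ_b^2\le\mathrm EQ^2\le\nu$, and for all $z>0$,*

(i) $P(|Q_b|>z)\le3\exp\{-c\min(z^2/\nu,\ z/b)\}$;

(ii) $P(|Q|>z)\le3\exp(-cz^2/\nu)+C\nu z^{-q}$.

**Theorem 1** (*Rate of Convergence*). *Assume (C1)–(C3). There is $C_0=C_0(q,\kappa,\tau)\ge1$ such that, for every $\lambda_k\ge C_0\sqrt{L_k/\nu_k}$,*

$$\mathrm E\|\widehat\Omega_k-\Omega_k^0\|_F^2\le C\Big\{\frac{m_k}{\nu_k}+s_k\lambda_k^2+\frac{m_k}{\nu_k^{q/2-1}}+\frac{m_k^2}{\nu_k^{q-1}\lambda_k^{q-2}}\Big\}.\tag{5}$$

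*In particular, $\lambda_k=C_0\sqrt{L_k/\nu_k}+\nu_k^{-1}(\nu_km_k^2/s_k)^{1/q}$ gives*

$$\mathrm E\|\widehat\Omega_k-\Omega_k^0\|_F^2\le C\Big\{\frac{m_k+s_kL_k}{\nu_k}+\frac{m_k}{\nu_k^{q/2-1}}+\frac{s_k}{\nu_k^2}\Big(\frac{\nu_km_k^2}{s_k}\Big)^{2/q}\Big\}.\tag{6}$$

The last term of (5) is quadratic in $m_k$, because each pair of indices can be disturbed by two large latent entries. For a very long way, it is better to measure these disturbances in nuclear norm and use the spectral constraint in (4).

**Theorem 2** (*Arbitrary Dimensions*). *Assume (C1)–(C3). The constant $C_0$ can be chosen so that, for every $\lambda_k\ge C_0\sqrt{L_k/\nu_k}$, we also have*

$$\mathrm E\|\widehat\Omega_k-\Omega_k^0\|_F^2\le C\Big\{\frac{m_k}{\nu_k}+s_k\lambda_k^2+m_k\Big(\frac{L_k}{\nu_k}\Big)^{(q-2)/4}\Big\}.\tag{7}$$

**Corollary 1.** *Assume (C1) and (C2), and let all $\Sigma_l$ have condition number at most $\tau$. Take $\nu_k=\max(1,\tau^{1-K}n_k)$ and $\lambda_k=C_0\sqrt{L_k/\nu_k}$. The following hold with $C$ depending also on $K$.*

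(i) *If $q\ge4$ and $m_k\le n_k^{q/2-1}$, in particular if $q=4$ and $m_k^2\le Nm$, then*

$$\mathrm E\|\widehat\Omega_k-\Omega_k^0\|_F^2\le C\,\frac{m_k(m_k+s_kL_k)}{Nm}.$$

(ii) *If $q=6$, then for all dimensions and all $N\ge1$,*

$$\mathrm E\|\widehat\Omega_k-\Omega_k^0\|_F^2\le C\,\frac{m_k(m_k+s_k)L_k}{Nm}.$$

For (i), the last term of (5) is at most $m_k^2\nu_k^{-q/2}\le Cm_k/n_k$. Part (ii) is (7) with $q=6$. If $s_k$ is unknown, $\lambda_k=C_0\sqrt{\log(em_k)/\nu_k}$ still gives the rate (1) in both cases.

For the lower bounds, let $\mathcal R_k$ be the minimax value of $\mathrm E\|\widetilde\Omega-\Omega_k^0\|_F^2$. The infimum is over all estimators $\widetilde\Omega$. The supremum is over models (3) that satisfy (C1) and (C2), with all $r_l\le2m_l$ and all $\Sigma_l$ of condition number at most $\tau$.

**Theorem 3** (*Lower Bounds*). *Let $q>2$, $\tau\ge3$, $\kappa\ge1+\sqrt q$ and $m_k\ge128$.*

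(i) *For any $K$ and $N$, if $n_k\ge L_k$ or $s_k\ge m_k$, then*

$$\mathcal R_k\ge c\min\{m_k,\ (m_k+s_kL_k)/n_k\}.$$

(ii) *Let $K=2$, $N=1$, $k=1$ and $(m_1,m_2)=(p,n)$. If $s_1\ge p$ and $p\le n^{(3q-2)/(q+2)}$, then*

$$\mathcal R_1\ge c\Big\{\frac{p\log p}{n}+\frac{p}{n^{q/2-1}}+\frac{p(np)^{2/q}}{n^2}\Big\}.\tag{8}$$

*Moreover, every estimator has, under some model in the class, loss at least $cp(np)^{2/q}/n^2$ with probability at least $c$.*

Part (i) is the normal benchmark; see [4] for classes with sparse rows. It shows that Corollary 1(i) is sharp whenever $n_k\ge L_k$ and its rate is below the trivial order $m_k$. The same holds for Corollary 1(ii) when $s_k\ge m_k$. In part (ii), the bounds (6) and (8) agree for $s_1\asymp p$, so they give the exact minimax order.

**Corollary 2** (*Moment Thresholds*). *In model (3) with bounded condition numbers, the smallest $q$ for which the rate (1) is attainable for all formats and sample sizes is six. Under the restriction $m_k^2\le Nm$, it is four.*

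Sufficiency is Corollary 1. For $q<6$, take $s_1=p=\lfloor n^{(3q-2)/(q+2)}\rfloor$. The last term of (8) is then of order $n$, whereas (1) is of order $n^{(2q-4)/(q+2)}\log n=o(n)$. For $q<4$, take $s_1=p=n$. The last term of (8) is then $n^{4/q-1}$, whereas (1) is of order $\log n$.

The bound (8) comes from reading one random matrix in two ways. Let $G$ and $U$ be normal matrices, let $V$ be sparse with independent heavy tailed entries, and put $Y=G+VU/(4\sqrt n)$. Given $V$, the matrix $Y$ is normal and its row graph has many edges. Given $U$, it is heavy tailed and its row graph is empty. No procedure can tell which reading produced the data.

## 6. Conclusions and discussion

The rate of He et al. [9] holds without normality and without independent replicates. It needs four moments for ways of moderate length and six moments in general. A convex program attains it. We make no claim about the local minimizers of the joint likelihood studied in [9].

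Some questions remain open. The example requiring six moments is a single matrix with $r_2=2m_2$, and fewer moments may suffice if all $A_l$ are square or if $N\ge2$. For $q<6$, we have matched the heavy tailed terms of (6) only for bounded average degree and $p\le n^{(3q-2)/(q+2)}$.

## Appendix

We drop the index $k$ and write $p=m_k$, $n=n_k$, $\Sigma=\Sigma_k^0$ and $\Omega^0=\Sigma^{-1}$.

### Proof of Lemma 2

The second moment bounds follow from symmetry and independence. We use two classical inequalities. For independent Rademacher vectors $\varepsilon,\varepsilon'$ and a fixed matrix $T$, the Hanson–Wright inequality [20, Theorem 6.2.1] gives

$$P(|\varepsilon^TT\varepsilon'|>z)\le2\exp\{-c\min(z^2/\|T\|_F^2,\ z/\|T\|)\},\tag{A.1}$$

and hence $\mathrm E|\varepsilon^TT\varepsilon'|^q\le C\|T\|_F^q$. For independent $\xi_u\ge0$ and $r\ge1$, Rosenthal's inequality [18] gives

$$\mathrm E\Big(\sum_u\xi_u\Big)^r\le C_r\Big\{\Big(\sum_u\mathrm E\xi_u\Big)^r+\sum_u\mathrm E\xi_u^r\Big\}.\tag{A.2}$$

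Put $w_{uv}=M_{uv}^2$. These weights have row and column sums at most one, and total at most $\nu$.

**Part (i).** Given all absolute values, $Q_b$ is distributed as $\varepsilon^TT\varepsilon'$ with

$$T_{uv}=M_{uv}|x_u||y_v|\,1\{\bar x_u\bar y_v\le b\}.$$

Fix $h$ with $2^h\le b$. The entries with $\bar x_u\bar y_v=2^h$ form the blocks $\{\bar x_u=2^j\}\times\{\bar y_v=2^{h-j}\}$, $0\le j\le h$. Different blocks share no row and no column. Each is a submatrix of $M$ multiplied by diagonal matrices of norms at most $2^j$ and $2^{h-j}$. Together they therefore have spectral norm at most $2^h$. Summing over $h$ gives $\|T\|\le2b$.

Next, $\|T\|_F^2=\sum w_{uv}g_{uv}$, where $g_{uv}=x_u^2y_v^21\{\bar x_u\bar y_v\le b\}$ satisfies $0\le g_{uv}\le b^2$ and $\mathrm Eg_{uv}\le1$. Let $f_{uv}=\exp(g_{uv}/b^2)$. Apply Hölder's inequality to each $x_u$ with $y$ fixed, and then to each $y_v$; this is a case of Finner's inequality [5]. It yields

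$$\mathrm E\prod_{u,v}f_{uv}^{w_{uv}}\le\mathrm E\prod_{u,v}(\mathrm E_xf_{uv})^{w_{uv}}\le\prod_{u,v}(\mathrm Ef_{uv})^{w_{uv}}\le e^{2\nu/b^2},$$

where we used $e^t\le1+2t$ on $[0,1]$. By Markov's inequality, $P(\|T\|_F^2>2\nu+bz)\le e^{-z/b}$. Applying (A.1) on the complementary event proves (i).

**Part (ii).** Take $b=\nu^{1/q}$ and $r=q/2$, and put $g'_{uv}=x_u^2y_v^2-g_{uv}$. Then

$$\mathrm Eg'_{uv}\le b^{2-q}\,\mathrm E\bar x_u^q\,\mathrm E\bar y_v^q\le Cb^{2-q},\qquad\mathrm E(g'_{uv})^r\le C.$$

Conditioning on absolute values gives $\mathrm E|Q-Q_b|^q\le C\,\mathrm E(\sum w_{uv}g'_{uv})^r$.

Apply (A.2) first, given $y$, to $\xi_u=\sum_vw_{uv}g'_{uv}$. Apply it again to the independent variables $\xi'_v=\sum_uw_{uv}\mathrm E_xg'_{uv}$. By Jensen's inequality, both $\sum_u\mathrm E\xi_u^r$ and $\sum_v\mathrm E(\xi'_v)^r$ are at most $\sum w_{uv}\mathrm E(g'_{uv})^r\le C\nu$. Hence

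$$\mathrm E|Q-Q_b|^q\le C\{(\nu b^{2-q})^{q/2}+\nu\}\le C\nu.$$

Now use Markov's inequality for $Q-Q_b$, part (i) for $Q_b$, and $e^{-cz/b}\le C(b/z)^q=C\nu z^{-q}$. □

### Lemma 3 and its proof

For a real $p\times p$ matrix $W$ define

$$\Psi(W)=\sup_{\|D\|\le1}\big\{\langle W,D\rangle-\|D\|_F^2-\tfrac\lambda2|D|_1\big\}.$$

This function is convex and nonnegative. Maximizing entry by entry, and using $\langle W_2,D\rangle\le\|W_2\|_*$, gives

$$\Psi(W_1+W_2)\le\sum_{i\ne j}\big(|W_1(i,j)|-\tfrac\lambda2\big)_+^2+\sum_iW_1(i,i)^2+\|W_2\|_*.\tag{A.3}$$

In particular, $\Psi(W_1+W_2)\le\|W_1\|_F^2+\|W_2\|_*$.

**Lemma 3.** *In the notation of Lemma 1, obtain $X$ by multiplying the entries of $Z$ by independent random signs. Let $X'$ be an independent copy of $X$, and put $\widetilde W=32\nu^{-1}AXBX'^TA^T$. Then*

$$\mathrm E\|\widehat\Omega-\Omega^0\|_F^2\le C\big\{s\lambda^2+p/\nu+p\nu^{1-q/2}+\mathrm E\Psi(\widetilde W)\big\}.$$

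**Proof.** Let $\Delta=\widehat\Omega-\Omega^0$ and $W=S^*-\Sigma$. Note that $\|\Delta\|\le\tau$.

**Part a.** We show that, for every realization,

$$\|\Delta\|_F^2\le512\tau^5\Psi(W)+64\tau^4s\lambda^2.\tag{A.4}$$

Put $\gamma=\mathrm{tr}(S^*)/p=1+\mathrm{tr}(W)/p$. If $\gamma<1/2$, the choice $D=-I/4$ gives $\Psi(W)\ge p/16$. Then (A.4) follows from $\|\Delta\|_F^2\le\tau^2p$.

Suppose $\gamma\ge1/2$, so that $S=S^*/\gamma$. The function $-\log|\Omega|$ is $\tau^{-2}$-strongly convex on the feasible set, which contains $\Omega^0$. Also $|\Omega^0|_1-|\widehat\Omega|_1\le2\sqrt s\|\Delta\|_F-|\Delta|_1$. Optimality of $\widehat\Omega$ therefore gives

$$\frac{\|\Delta\|_F^2}{2\tau^2}\le\langle\Sigma-S,\Delta\rangle+2\lambda\sqrt s\|\Delta\|_F-\lambda|\Delta|_1.\tag{A.5}$$

Let $t=\langle\Sigma,\Delta\rangle/p$ and $D_0=(tI-\Delta)/\gamma$. Since $S-\Sigma=\{W-p^{-1}\mathrm{tr}(W)\Sigma\}/\gamma$, we have $\langle\Sigma-S,\Delta\rangle=\langle W,D_0\rangle$.

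From $\mathrm{tr}(\Sigma)=p$ and $\|\Sigma\|_F^2\le\tau p$ we get $|t|\le\tau$ and $\sqrt p\,|t|\le\sqrt\tau\|\Delta\|_F$. Thus

$$\|D_0\|\le4\tau,\qquad\|D_0\|_F^2\le16\tau\|\Delta\|_F^2,\qquad|D_0|_1\le2|\Delta|_1.$$

Taking $D=D_0/(64\tau^3)$ in the definition of $\Psi$ yields

$$\langle W,D_0\rangle\le64\tau^3\Psi(W)+\frac{\|\Delta\|_F^2}{4\tau^2}+\lambda|\Delta|_1.$$

Insert this in (A.5) and use $2\lambda\sqrt s\|\Delta\|_F\le\|\Delta\|_F^2/(8\tau^2)+8\tau^2s\lambda^2$. This proves (A.4).

**Part b.** Let $a_i$ be the columns of $A$. Then $\sum_i\|a_i\|^2=p$ and $\sum_i\|a_i\|^4\le\tau p$. Write $W=W^d+W^o$, where

$$W^d=\nu^{-1}\sum_{i,t}B_{tt}(Z_{it}^2-1)a_ia_i^T$$

and $W^o$ collects the products of distinct entries of $Z$. By convexity, $2\Psi(W)\le\Psi(2W^d)+\Psi(2W^o)$.

Split each $Z_{it}^2$ according to whether it is at most $\nu$, and center both pieces. This gives $W^d=W_1+W_2$ with

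$$\mathrm E\|W_1\|_F^2\le\frac{\tau p}{\nu}\max_{i,t}\mathrm EZ_{it}^41\{Z_{it}^2\le\nu\}\le Cp(\nu^{-1}+\nu^{1-q/2}),$$

$$\mathrm E\|W_2\|_*\le2p\max_{i,t}\mathrm EZ_{it}^21\{Z_{it}^2>\nu\}\le Cp\nu^{1-q/2}.$$

By (A.3), $\mathrm E\Psi(2W^d)\le Cp(\nu^{-1}+\nu^{1-q/2})$.

**Part c.** We decouple as in [20, Section 6.1]. List the entries of $Z$ as $z_u$, and write $S^*=\sum_{u,v}F_{uv}z_uz_v$ with matrix coefficients $F_{(i,t),(i',t')}=\nu^{-1}B_{tt'}a_ia_{i'}^T$. For a uniformly random index set $J$,

$$W^o=4\,\mathrm E_J\sum_{u\in J,\,v\notin J}F_{uv}z_uz_v.$$

For fixed $J$, replacing the $z_v$ by independent copies $z'_v$ does not change the law of the sum. The resulting sum is the conditional expectation of $\sum_{u,v}F_{uv}z_uz'_v$ given $(z_u)_{u\in J}$ and $(z'_v)_{v\notin J}$. Jensen's inequality gives

$$\mathrm E\Psi(2W^o)\le\mathrm E\Psi\Big(8\sum_{u,v}F_{uv}z_uz'_v\Big).$$

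Symmetrizing $z$ and then $z'$ costs a factor of two each inside $\Psi$. Hence $\mathrm E\Psi(2W^o)\le\mathrm E\Psi(\widetilde W)$, which completes the proof. □

### Proof of Theorem 1

For each $(i,j)$, the variable $\nu\widetilde W_{ij}/(32\tau)$ is a bilinear form in the entries of $X$ and $X'$, with coefficients

$$M_{(a,t),(a',t')}=A_{ia}A_{ja'}B_{tt'}/\tau.$$

The rows of $A$ have squared length at most $\tau$. Hence $\|M\|\le\|B\|\le1$ and $\|M\|_F^2\le\|B\|_F^2\le\nu$. Lemma 2 gives $\mathrm E\widetilde W_{ii}^2\le C/\nu$ and

$$P(|\widetilde W_{ij}|>z)\le3e^{-c\nu z^2}+C\nu^{1-q}z^{-q}.$$

Integrating the tail,

$$\mathrm E\big(|\widetilde W_{ij}|-\tfrac\lambda2\big)_+^2\le C\nu^{-1}e^{-c\nu\lambda^2}+C\nu^{1-q}\lambda^{2-q}.$$

For $C_0$ large enough, $e^{-c\nu\lambda^2}\le e^{-L}\le(p+s)/p^2$. By (A.3),

$$\mathrm E\Psi(\widetilde W)\le C\{(p+s)/\nu+p^2\nu^{1-q}\lambda^{2-q}\}.$$

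Since $s/\nu\le s\lambda^2$, Lemma 3 gives (5). Substituting the stated $\lambda$ gives (6). □

### Proof of Theorem 2

Let $X^{(j)}$ keep the entries $x$ of $X$ with $\bar x=2^j$ and set the others to zero. Define $X'^{(j)}$ in the same way. Put $b=\sqrt{\nu/L}$ and write $\widetilde W=W_1+W_2$, where

$$W_2=\frac{32}\nu\sum_{2^{j+j'}>b}AX^{(j)}B\big(X'^{(j')}\big)^TA^T.$$

**Part a.** Each $\nu W_1(i,j)/(32\tau)$ is a truncated form $Q_b$, with the matrix $M$ of the previous proof. Thus $\mathrm EW_1(i,i)^2\le C/\nu$. For $z\ge\sqrt{L/\nu}$, Lemma 2(i) gives

$$P(|W_1(i,j)|>z)\le3\exp(-c\sqrt{\nu L}\,z).$$

For $C_0$ large enough, integration yields $\mathrm E(|W_1(i,j)|-\lambda/2)_+^2\le Ce^{-L}/\nu$. The first two sums in (A.3) therefore have expectation at most $C(p+s)/\nu$.

**Part b.** The entries of $X^{(j)}$ are independent and symmetric, so

$$e_j:=\mathrm E\|AX^{(j)}B^{1/2}\|_F^2=\sum_{i,t}\|a_i\|^2B_{tt}\,\mathrm E\big(X_{it}^{(j)}\big)^2.$$

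Put $f_j=2^{j(q-2)/2}\sqrt{e_j}$. Since $\mathrm Ex^2\bar x^{\,q-2}\le C$ for every entry $x$, we have $\sum_jf_j^2\le Cp\nu$.

For any conformable matrices, $\|GH^T\|_*\le\|G\|_F\|H\|_F$. Together with the Cauchy–Schwarz inequality, this gives

$$\mathrm E\|W_2\|_*\le\frac{32}\nu\sum_{h:\,2^h>b}2^{-h(q-2)/2}\sum_{j=0}^hf_jf_{h-j}\le Cp\,b^{-(q-2)/2}=Cp\Big(\frac L\nu\Big)^{(q-2)/4}.$$

Combine Parts a and b with (A.3) and Lemma 3. As $\nu^{1-q/2}\le(L/\nu)^{(q-2)/4}$, the bound (7) follows. □

### Proof of Theorem 3(i)

Take normal data with identity covariance in the other ways. We then observe $n$ independent normal vectors in $\mathbb R^p$. We use Assouad's lemma and Fano's inequality [19, Chapter 2].

First take diagonal covariances made of pairs $(1+a\omega_j,1-a\omega_j)$, with $\omega_j=\pm1$ and $a=c/\sqrt n$. Add a last entry 1 if $p$ is odd. All have trace $p$. Changing one sign costs Kullback–Leibler divergence at most $Cna^2$, so Assouad's lemma gives $\mathcal R\ge cp/n$.

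It remains to treat $sL\ge p$, in which case $s\ge20$. Put

$$d=\Big\lceil\frac s{128p}\Big\rceil,\qquad w=\Big\lfloor\frac p{2d}\Big\rfloor,\qquad g=\min(w,\lfloor s/2\rfloor),\qquad J=d^2g.$$

Then $w\ge32$, $L\le2\log w$ and $cs\le J\le s/2$.

Consider bipartite graphs with $d$ left groups of size $g$ and $d$ right groups of size $w$. Join each left group to each right group by an injection. Such a graph has at most $p$ vertices, exactly $J$ edges and maximum degree at most $d$.

There are at least $(w/e)^J$ such graphs. Each shares more than $3J/4$ edges with at most $2^Jw^{J/4}$ of them. As $\sqrt w\ge2e$, we can choose at least $w^{J/4}$ graphs of which any two share at most $3J/4$ edges.

By [14], every bipartite graph of maximum degree at most $d$ has a signed adjacency matrix $H$ with $\|H\|\le2\sqrt d$. Give each chosen graph the covariance $(I+aH)^{-1}$, where $a^2=c_1\min(L/n,1/d)$ and $c_1\le1/16$. Its condition number is at most 3, and the target is $\mu(I+aH)$ for some $\mu\ge2/3$.

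Two targets are at squared distance at least $ca^2J$, because their supports differ. The divergence from the identity model is at most $Cna^2J\le Cc_1J\log w$. For small $c_1$, Fano's inequality gives

$$\mathcal R\ge ca^2J\ge c\min(sL/n,\ s,\ p).$$

If $n\ge L$ or $s\ge p$, the middle term can be dropped. This proves (i). □

### Proof of Theorem 3(ii)

The first term of (8) follows from part (i) with $s=p$, since $\log p\le3\log n$. For the other two terms we construct two priors that generate the same data.

Suppose that $\theta\in(0,1)$ and an integer $d\ge1$ satisfy

$$np\theta^2\le\frac1{280},\qquad(p+n)\Big\{\frac{e\max(p,n)\theta}d\Big\}^d\le\frac1{10}.\tag{A.6}$$

Define $\xi>0$ by $\xi^2=\min(\theta^{-2/q},n/d)$. Let $V$ be a $p\times n$ matrix with independent entries, equal to $\xi$ or $-\xi$ with probability $\theta/2$ each and to zero otherwise. Let $G$ and $U$ be standard normal matrices of sizes $p\times n$ and $n\times n$, with $G,U,V$ independent. Put

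$$Y=G+\frac{VU}{4\sqrt n},\qquad F=\frac{VV^T}{16n}.$$

**Part a: conditioning on $U$.** Let $\mathcal U=\{\|U\|\le4\sqrt n\}$. Since $\mathrm E\|U\|\le2\sqrt n$ [20, Theorem 7.3.1], we have $P(\mathcal U)\ge1/2$. Also $\mathrm E|V_{it}|^q\le1$, so $\alpha:=\mathrm EV_{it}^2\le1$.

On $\mathcal U$ define

$$A_1=I,\qquad A_2=\Big[\Big(I-\frac{1-\alpha}{16n}U^TU\Big)^{1/2},\ \frac{U^T}{4\sqrt n}\Big],\qquad Z=\big[G',\ V+\sqrt{1-\alpha}\,G''\big],$$

where $G',G''$ are further independent standard normal $p\times n$ matrices.

Given $U$, the normal part of $ZA_2^T$ has independent rows with identity covariance. Hence $A_1ZA_2^T$ has the conditional law of $Y$. The entries of $Z$ satisfy (C1), because $\kappa\ge1+\sqrt q$. The matrix $A_2A_2^T=I+\alpha U^TU/(16n)$ lies between $I$ and $2I$. This model is therefore in the class, and its target is $I$.

**Part b: conditioning on $V$.** Let $\Gamma$ be the zero-one support matrix of $V$, viewed as a bipartite graph on rows and columns. Let $\mathcal E$ be the event that $\|\Gamma\|\le4\sqrt d$ and that at most $p$ ordered pairs of distinct rows are joined by a path.

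Given $V$, the columns of $Y$ are independent $N(0,I+F)$. On $\mathcal E$ we have $\|F\|\le\xi^2\|\Gamma\|^2/(16n)\le1$. Moreover, $I+F$ is block diagonal along the connected components, so its inverse has at most $p$ non-zero off-diagonal entries. This model is also in the class. Its target is

$$\Omega_V=(1+f)(I+F)^{-1},\qquad f=\mathrm{tr}(F)/p.$$

On $\mathcal E$,

$$4\|\Omega_V-I\|_F^2\ge\|F-fI\|_F^2=\sum_{i\ne j}\Big\{F_{ij}^2+\frac{(F_{ii}-F_{jj})^2}{2p}\Big\}.\tag{A.7}$$

By Parts a and b, twice the maximal risk of any estimator $\widetilde\Omega(Y)$ is at least

$$\mathrm E\big[(\|\widetilde\Omega-I\|_F^2+\|\widetilde\Omega-\Omega_V\|_F^2)1_{\mathcal U}1_{\mathcal E}\big]\ge\tfrac14\mathrm E\big[\|\Omega_V-I\|_F^21_{\mathcal E}\big].\tag{A.8}$$

**Part c: the support graph.** For $i\ne j$, let $\mathcal A_{ij}$ be the event that rows $i$ and $j$ of $\Gamma$ share exactly one column. Let $\mathcal B_{ij}$ be the event that row $i$ has degree one and row $j$ has degree zero. We claim that

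$$P(\mathcal E\mid\mathcal A_{ij})\ge\tfrac12,\qquad P(\mathcal E\mid\mathcal B_{ij})\ge\tfrac12.\tag{A.9}$$

Condition further on the column $t$ involved. The conditional graph is stochastically dominated by the unconditioned graph with the edges $(i,t)$ and $(j,t)$ added. Deleting edges preserves $\mathcal E$, so it suffices to treat this enlarged graph.

In the unconditioned graph, each of the following fails with probability at most $1/10$.

- There is no cycle. Indeed, the expected number of cycles is at most $\sum_{h\ge2}(np\theta^2)^h$.
- All degrees are at most $d$. This follows from (A.6) and a union bound.
- The number $R$ of connected ordered pairs of distinct rows is at most $p/14$. Indeed, $\mathrm ER\le p\sum_{h\ge1}(np\theta^2)^h\le p/279$.

Suppose all three hold. Root each tree, and split the edges according to whether the child is a row or a column. The two resulting matrices have orthogonal columns and orthogonal rows, respectively, so $\|\Gamma\|\le2\sqrt d$. After the two edges are added, the norm is at most $2\sqrt d+\sqrt2\le4\sqrt d$.

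The added edges merge at most three components, with $x_1,x_2,x_3$ rows, say. Since $x^2\le2x(x-1)+1$, the number of connected pairs becomes at most

$$R+3(x_1^2+x_2^2+x_3^2)\le7R+9\le p.$$

This proves (A.9).

On $\mathcal A_{ij}$ we have $|F_{ij}|=\xi^2/(16n)$. On $\mathcal B_{ij}$ we have $F_{ii}-F_{jj}=\xi^2/(16n)$. Therefore (A.7)–(A.9) give

$$\mathcal R\ge c\,\frac{\xi^4}{n^2}\big\{p^2P(\mathcal A_{12})+pP(\mathcal B_{12})\big\}.\tag{A.10}$$

**Part d: the third term of (8).** Take

$$\theta=(280np)^{-1/2},\qquad d=\big\lceil e^2(p+n)\theta+\log\{10(p+n)\}\big\rceil,$$

which satisfy (A.6). Let $x=(np)^{1/q}$. The assumption on $p$ gives

$$\sqrt{p/n}\le n/x,\qquad n^{(q-2)/(q+2)}\le n/x,\qquad p\le n^3.$$

Also $\sqrt{n/p}\le n/x$, because $q>2$. Hence $d\le Cn/x$, and so $\xi^2\ge cx$. Since $P(\mathcal A_{12})=n\theta^2(1-\theta^2)^{n-1}\ge c/p$, (A.10) gives $\mathcal R\ge cpx^2/n^2$.

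For the statement in probability, note that $1_{\mathcal E}\sum_{i\ne j}1_{\mathcal A_{ij}}$ is at most $p$ and has mean at least $cp$. It therefore exceeds $cp/2$ with probability at least $c/2$. On that event, (A.7) shows that one of the two losses in (A.8) is at least a constant multiple of $px^2/n^2$. The event is independent of $\mathcal U$. Conditioning on $U$ or on $V$ then gives a model in the class under which this loss occurs with probability bounded below.

**Part e: the second term of (8).** If $q\ge4$, this term is at most the first. So let $\beta=q/2-1\in(0,1)$. We may assume that the second term exceeds the third, which means that $p<n^{1+\beta-\beta^2}$. Take

$$\theta=280^{-1/2}n^{-q/2},\qquad d=\lceil2/\beta^2\rceil.$$

Then $\max(p,n)\theta\le280^{-1/2}n^{-\beta^2}$ and $p+n\le2n^2$, so (A.6) holds. Now $\xi^2=n/d$, and

$$P(\mathcal B_{12})=n\theta(1-\theta)^{2n-1}\ge n\theta/2.$$

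By (A.10), $\mathcal R\ge cpn^{1-q/2}$. The three bounds together prove (8). □
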